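# A short convergence proof for the smoothing projected gradient method in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a corrected form of the convergence theorem of Xu, Wu and Ye for the smoothing projected gradient method. Gradient consistency of the integral entropy function follows from one application of Jensen's inequality, and the three parts of the theorem follow from one subsequence argument. We assume that the near-maximizers of the lower level problem have positive measure, which is necessary and sufficient for the entropy function to converge to the value function. Under this assumption the first two parts hold as stated. The third holds unless, simultaneously, the iterates are unbounded, the penalty growth factor exceeds the smoothing growth factor, and the accumulation point is strictly feasible. Two counterexamples show that neither correction can be omitted.

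**Key Words.** Semi-infinite programming, integral entropy function, gradient consistency, Jensen's inequality, smoothing projected gradient algorithm.

**2020 Mathematics Subject Classification.** 65K05, 90C34.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable, let $X\subseteq\mathbb R^n$ be closed and convex, and let $Y\subseteq\mathbb R^m$ be nonempty and compact. These data define the semi-infinite program

$$\text{(SIP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le0,\quad\forall y\in Y.$$

In terms of the value function $V(x):=\max_{y\in Y}g(x,y)$, it reads

$$\text{(VP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad V(x)\le0 .$$

Xu, Wu and Ye [7] solve (VP) by the smoothing projected gradient algorithm of Lin, Xu and Ye [6]. They replace $V$ by the integral entropy function

$$\gamma_\rho(x):=\rho^{-1}\ln\int_Y\exp[\rho g(x,y)]\,dy,\qquad\rho>0,$$

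which goes back to Fang and Wu [4]. Their convergence theorem [7, Theorem 3.2] gives three conditions under which accumulation points of the iterates are stationary. It rests on five theorems of [6]: two on $\gamma_\rho$ and three on the algorithm.

The analytic core is gradient consistency, the fact that limits of gradients of $\gamma_\rho$ are generalized gradients of $V$. Later proofs treat wider settings. Alcantara and Takeda [1] allow nonsmooth $g$ and build on Danskin-type theorems. Le [5] allows unbounded index sets and combines concentration and compactness of Gibbs measures with the envelope formula for $\partial V$.

Another tradition derives convergence of subgradients from convergence of values. It includes Attouch's theorem for convex functions [2], Zolezzi's work on nonconvex functions [8], and the convex-composite smoothing of Burke and Hoheisel [3]. Le uses this principle under weak convexity. In [5, Section 1.1] he also suggests, without carrying it out, that uniform semidifferentiability should give the general case.

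In this paper we take that route. For compact $Y$, the uniform estimate it needs is Jensen's inequality. The proof therefore requires no concentration estimate, no limit of measures, no continuity property of the lower level solution map, and no form of Danskin's theorem. We then obtain all three parts of the convergence theorem from a single lemma. That lemma uses the standard device of dividing by an unbounded multiplier; compare [6], [7, Theorem 3.1] and [1, Proposition 2.15]. The ingredients are classical, and the contribution is the short argument assembled from them. No result of the cited papers is used.

The theorem cannot be proved verbatim, because as printed it is false in two respects. First, an integral over an arbitrary compact set may not see the maximizers of $g(x,\cdot)$. We assume

$$\text{(H)}\qquad Y_\tau(x):=\{y\in Y: g(x,y)>V(x)-\tau\}\ \text{ has positive measure for all }x\in\mathbb R^n,\ \tau>0 .$$

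This holds for every $g$ when $Y$ is the closure of its interior. It is also implicit in [7], being equivalent to the pointwise convergence $\gamma_\rho\to V$ asserted there. Second, the third part of the theorem can fail when the iterates are unbounded, the penalty growth factor exceeds the smoothing growth factor, and the accumulation point is strictly feasible. Under (H), we prove the theorem in every other case. Both corrections concern the statement in the October 16, 2013 version of [7]; we make no claim against the formulations in [6]. Neither correction affects the numerical experiments of [7].

Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 gives the two counterexamples.

Throughout, $|\cdot|$ is Lebesgue measure when applied to a set, $\|\cdot\|$ is the Euclidean norm, $P_X$ is the projection onto $X$, and $\mathbf N=\{0,1,2,\dots\}$.

## 2 Optimality conditions

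For $x\in X$, the normal cone is

$$\mathcal N_X(x):=\{\zeta:\zeta^T(x'-x)\le0,\ \forall x'\in X\}.$$

The map $\mathcal N_X$ has a closed graph, and $z-P_X[z]\in\mathcal N_X(P_X[z])$ for every $z$.

For a closed ball $B\subseteq\mathbb R^n$, put $L_B:=\max_{B\times Y}\|\nabla_xg\|$. Each $g(\cdot,y)$ is $L_B$-Lipschitz on $B$, and hence so is $V$. Its Clarke generalized gradient is

$$\partial V(x):=\{v: v^Td\le V^\circ(x;d),\ \forall d\in\mathbb R^n\},\qquad V^\circ(x;d):=\limsup_{z\to x,\ t\searrow0}\frac{V(z+td)-V(z)}t .$$

The next two notions are those of [7].

**Definition 2.1 (Stationary point)** *A point $x\in X$ with $V(x)\le0$ is stationary for* (VP) *if, for some $\mu\ge0$,*

$$0\in\nabla f(x)+\mu\,\partial V(x)+\mathcal N_X(x),\qquad \mu V(x)=0 .$$

**Definition 2.2 (ENNAMCQ)** *The extended no nonzero abnormal multiplier constraint qualification at $x\in X$ is the implication*

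$$V(x)\ge0\ \Longrightarrow\ 0\notin\partial V(x)+\mathcal N_X(x).$$

## 3 Smoothing projected gradient algorithm

We begin with the entropy function.

**Lemma 3.1** *Assume* (H)*, and let $z^k\to x$ and $\rho_k\to\infty$.*

(a) *Each $\gamma_\rho$ is continuously differentiable, and $\|\nabla\gamma_\rho\|\le L_B$ on every closed ball $B$.*

(b) *$\gamma_{\rho_k}(z^k)\to V(x)$.*

(c) *If $\nabla\gamma_{\rho_k}(z^k)\to v$, then $v\in\partial V(x)$.*

**Proof.** (a) The function $\pi_{\rho,z}(y):=\exp[\rho(g(z,y)-\gamma_\rho(z))]$ is a probability density on $Y$, and differentiation under the integral gives

$$\nabla\gamma_\rho(z)=\int_Y\nabla_xg(z,y)\,\pi_{\rho,z}(y)\,dy .$$

This is continuous in $z$ and has norm at most $L_B$ on $B$.

(b) For every $\tau>0$,

$$V(x)-\tau+\rho^{-1}\ln|Y_\tau(x)|\ \le\ \gamma_\rho(x)\ \le\ V(x)+\rho^{-1}\ln|Y| .$$

Thus $\gamma_{\rho_k}(x)\to V(x)$, and $\gamma_{\rho_k}(z^k)-\gamma_{\rho_k}(x)\to0$ by (a).

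(c) Fix $d\in\mathbb R^n$, $\tau>0$ and a closed ball $B$ containing all $z^k$. Since $\nabla_xg$ is uniformly continuous on compact sets, there is $t_0>0$ such that

$$g(z+td,y)-g(z,y)\ge t\,\nabla_xg(z,y)^Td-t\tau\qquad(z\in B,\ y\in Y,\ 0<t<t_0).$$

For these $z$ and $t$, and for every $\rho$, Jensen's inequality yields

$$\begin{aligned}
\gamma_\rho(z+td)-\gamma_\rho(z)&=\rho^{-1}\ln\int_Y\exp\big[\rho\big(g(z+td,y)-g(z,y)\big)\big]\,\pi_{\rho,z}(y)\,dy\\
&\ge\int_Y\big(g(z+td,y)-g(z,y)\big)\,\pi_{\rho,z}(y)\,dy\ \ge\ t\,\nabla\gamma_\rho(z)^Td-t\tau .
\end{aligned}$$

Take $(z,\rho)=(z^k,\rho_k)$ and apply (b) at $x$ and at $x+td$. This gives $V(x+td)-V(x)\ge t(v^Td-\tau)$ for $0<t<t_0$. Hence $V^\circ(x;d)\ge v^Td-\tau$, where $\tau$ and $d$ are arbitrary. ■

Assumption (H) is also necessary for (b). Indeed, if $|Y_\tau(x)|=0$, then $\gamma_\rho(x)\le V(x)-\tau+\rho^{-1}\ln|Y|$ for all $\rho$.

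The algorithm works with the smoothed penalty functions

$$G_k(x):=f(x)+\frac{\lambda_k}2\Big(\sqrt{\gamma_{\rho_k}(x)^2+\rho_k^{-1}}+\gamma_{\rho_k}(x)\Big).$$

**Algorithm 3.1** ([6], [7, Algorithm 3.1]) *Fix $\sigma,\sigma',\hat\eta>1$, $\sigma_1\in(0,1)$, $\rho_0,\lambda_0>0$, $\epsilon\ge0$ and $x^0\in X$. For $k=0,1,\dots$, perform the following steps.*

1. *Starting at $x^k$, take steps $z\mapsto z^+:=P_X[z-\alpha\nabla G_k(z)]$, with $\alpha\in(0,1]$ given by a line search, until*
$$\|z^+-z\|/\alpha<\hat\eta\rho_k^{-1}.\tag{3.1}$$
*Denote the final $z,\alpha,z^+$ by $z^k,\alpha_k,x^{k+1}$, and put $\rho_{k+1}:=\sigma\rho_k$.*

2. *If $\gamma_{\rho_k}(x^{k+1})>0$, put $\lambda_{k+1}:=\sigma'\lambda_k$ and skip Step 3. Otherwise put $\lambda_{k+1}:=\lambda_k$.*

3. *Stop if $P_X[x^{k+1}-\nabla G_k(x^{k+1})]=x^{k+1}$ or $\|x^{k+1}-x^k\|\le\epsilon$.*

The proof below is valid for any line search. The Armijo-type rule of [7] enters only in Section 4, through the fact that it selects $\alpha=1$ whenever this step satisfies

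$$G_k(z^+)-G_k(z)\le\sigma_1\nabla G_k(z)^T(z^+-z).\tag{3.2}$$

The convergence theorem concerns runs that produce an infinite sequence $\{x^k\}$. We allow $\epsilon=0$, since otherwise Step 3 would stop every convergent run with bounded penalty parameters.

Let $U:=\{k:\gamma_{\rho_k}(x^{k+1})>0\}$ be the set of iterations that raise the penalty. Then $\{\lambda_k\}$ is bounded if $U$ is finite, and $\lambda_k\to\infty$ otherwise. Put

$$h(t):=\frac12\Big(1+\frac t{\sqrt{1+t^2}}\Big),\qquad \mu_k:=\lambda_k\,h\big(\sqrt{\rho_k}\,\gamma_{\rho_k}(z^k)\big),\qquad e^k:=\frac{z^k-x^{k+1}}{\alpha_k}.$$

The function $h$ is increasing, $0<h<1$, and $h(t)\le1/(4t^2)$ for $t<0$. Since $\nabla G_k(z^k)=\nabla f(z^k)+\mu_k\nabla\gamma_{\rho_k}(z^k)$, Step 1 gives

$$e^k\in\nabla f(z^k)+\mu_k\nabla\gamma_{\rho_k}(z^k)+\mathcal N_X(x^{k+1}),\qquad \|z^k-x^{k+1}\|\le\|e^k\|<\hat\eta\rho_k^{-1}.\tag{3.3}$$

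**Lemma 3.2** *Assume* (H)*, and let $x^{k+1}\to x^*$ along an infinite set $K\subseteq\mathbf N$. Suppose that $\{\lambda_k\}$ is bounded or that* ENNAMCQ *holds at $x^*$.*

(a) *The set $K\cap U$ is finite, and $x^*$ is feasible.*

(b) *If $V(x^*)=0$ or $\lambda_k/\rho_k\to0$, then $x^*$ is stationary.*

**Proof.** We have $x^*\in X$, and $z^k\to x^*$ along $K$ by (3.3). Using Lemma 3.1, choose a subsequence of $K$, inside $U$ if $K\cap U$ is infinite, along which

$$\nabla\gamma_{\rho_k}(z^k)\to v\in\partial V(x^*),\qquad\mu_k\to\mu\in[0,\infty].$$

Along it, both $\gamma_{\rho_k}(z^k)$ and $\gamma_{\rho_k}(x^{k+1})$ tend to $V(x^*)$. If $\mu<\infty$, passing to the limit in (3.3) gives

$$0\in\nabla f(x^*)+\mu v+\mathcal N_X(x^*).\tag{3.4}$$

If $\mu=\infty$, then $\{\lambda_k\}$ is unbounded, and dividing (3.3) by $\mu_k$ gives $0\in v+\mathcal N_X(x^*)$ in the limit. Under either hypothesis, therefore,

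$$V(x^*)\ge0\ \Longrightarrow\ \mu<\infty.\tag{3.5}$$

(a) Suppose that $K\cap U$ is infinite. Then $\lambda_k\to\infty$, and $\gamma_{\rho_k}(x^{k+1})>0$ along the subsequence, so $V(x^*)\ge0$. Let $B$ be the closed unit ball about $x^*$. For large $k$ in the subsequence, Lemma 3.1(a) and (3.3) give

$$\sqrt{\rho_k}\,\gamma_{\rho_k}(z^k)\ge-L_B\,\hat\eta/\sqrt{\rho_k}\ge-1 .$$

Hence $\mu_k\ge h(-1)\lambda_k\to\infty$, contrary to (3.5). So $K\cap U$ is finite. Consequently $\gamma_{\rho_k}(x^{k+1})\le0$ for large $k\in K$, and $V(x^*)\le0$.

(b) If $V(x^*)=0$, combine (3.5) and (3.4). If $V(x^*)<0$ and $\lambda_k/\rho_k\to0$, then for large $k$ in the subsequence

$$\mu_k\le\frac{\lambda_k}{4\rho_k\,\gamma_{\rho_k}(z^k)^2}\to0 ,$$

so (3.4) holds with $\mu=0$. ■

**Theorem 3.1** (corrected form of [7, Theorem 3.2]) *Assume* (H)*, and suppose that Algorithm 3.1 produces an infinite sequence $\{x^k\}$.*

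(1) *If $\{\lambda_k\}$ is bounded, every accumulation point of $\{x^k\}$ is stationary for* (VP).

(2) *If $\{x^k\}$ converges to a point satisfying* ENNAMCQ*, then $\{\lambda_k\}$ is bounded and the limit is stationary.*

(3) *If* ENNAMCQ *holds at every $x\in X$ with $V(x)\ge0$, then every accumulation point $x^*$ is feasible. It is stationary provided that $\{x^k\}$ is bounded, or $\sigma'\le\sigma$, or $V(x^*)=0$.*

**Proof.** If $\{\lambda_k\}$ is bounded, then $\lambda_k/\rho_k\to0$, and Lemma 3.2(b) gives (1).

Next suppose that $\{x^k\}$ is bounded and that ENNAMCQ holds at its accumulation points. If $U$ were infinite, $x^{k+1}$ would converge along some infinite $K\subseteq U$, contrary to Lemma 3.2(a). So $\{\lambda_k\}$ is bounded and (1) applies. This proves (2) and the bounded case of (3).

In (3), feasibility and the case $V(x^*)=0$ are contained in Lemma 3.2. Finally let $\sigma'\le\sigma$. The ratio $\lambda_k/\rho_k$ never increases, and it is divided by $\sigma$ at each $k\notin U$. By Lemma 3.2(a) there are infinitely many such $k$. Thus $\lambda_k/\rho_k\to0$, and Lemma 3.2(b) applies. ■

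**Remark 3.1** Under (H), the same argument proves [7, Theorem 3.1]. That result concerns a limit $x^*$ of exact KKT points of $\min\{f(x):x\in X,\ \gamma_{\rho_k}(x)\le0\}$ with $\rho_k\to\infty$, assuming bounded multipliers $\mu_k$ or the constraint qualification at $x^*$. Here (3.3) holds with $z^k=x^{k+1}$ and $e^k=0$, and $V(x^*)\le0$ by Lemma 3.1(b). If $V(x^*)=0$, then (3.5) and (3.4) give stationarity as before. If $V(x^*)<0$, complementarity gives $\mu_k=0$ for large $k$, so (3.4) holds with $\mu=0$.

## 4 Counterexamples

The proof of Theorem 3.1 does not depend on this section, which shows that the two corrections are needed. Both examples use the line search of [7], with $X=\mathbb R^n$, $\sigma_1=\frac12$, $\sigma=\hat\eta=2$ and $\epsilon=0$. By (3.2), the step with $\alpha=1$ is taken whenever it lowers $G_k$ by at least half its squared length.

**Example 4.1** *Without* (H)*, all three parts fail.* Let $n=1$, $Y=[0,1]\cup\{2\}$, and

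$$f(x)=x^2/4,\qquad g(x,y)=-1+(x+2)\max\{y-1,0\}^2 .$$

Then $V(x)=\max\{-1,x+1\}$, so ENNAMCQ holds everywhere. However, $\gamma_\rho\equiv-1$. Hence $\lambda_k$ is constant, and $G_k$ differs from $f$ by a constant.

Take $x^0=\rho_0=1$. The step $x\mapsto x/2$ lowers $G_k$ by $3x^2/16\ge x^2/8$, so it is taken. At $x=2^{-k}$ it satisfies (3.1), and neither test in Step 3 is met. Thus $x^k=2^{-k}\to0$. Since $V(0)=1$, the limit is infeasible.

**Example 4.2** *Under* (H)*, part* (3) *fails without its proviso.* Let $n=2$, $x=(u,t)$, $Y=[0,1]$ and $g(x,y)=w(u)$. Here $w$ is a smooth function such that $w'>0$ wherever $w\ge0$, and

$$w(u)=-1\ \ (u\le-\tfrac14),\qquad w(u)=-1-\tfrac u8\ \ (-\tfrac18\le u\le\tfrac18),\qquad w(u)=u\ \ (u\ge1).$$

Then $\gamma_\rho(x)=V(x)=w(u)$, assumption (H) holds, and ENNAMCQ holds everywhere. Take $\sigma'=4$, $\rho_0=100$ and $\lambda_0=3200$. We construct $f$ so that $U$ consists of the odd integers, which corresponds to

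$$\rho_k=100\cdot2^k,\qquad\lambda_k=32\rho_k\ \ (k\text{ even}),\qquad\lambda_k=16\rho_k\ \ (k\text{ odd}).$$

With these values, $G_k=f+\Pi_k$, where $\Pi_k(u):=\frac{\lambda_k}2\big(\sqrt{w(u)^2+\rho_k^{-1}}+w(u)\big)$. Put

$$\delta_k:=1-2\rho_k\big(1-(1+\rho_k^{-1})^{-1/2}\big).$$

Taylor's formula gives $0<\delta_k<\rho_k^{-1}$. Differentiation gives

$$0<\Pi_k''<\tfrac12\ \text{ on }[-\tfrac18,0],\qquad 1+\Pi_k'(0)=\begin{cases}\delta_k,&k\text{ even},\\ (1+\delta_k)/2,&k\text{ odd}.\end{cases}\tag{4.1}$$

Therefore $s_j:=1+\Pi_{2j+1}'(-\delta_{2j})$ lies in $(0.49,0.51)$. For $j\in\mathbf N$, put $u_j:=-\delta_{2j}-s_j$ and define

$$\begin{gathered}
o_j=(0,2^{-j}),\qquad a_j=(-\delta_{2j},2^{-j}),\qquad b_{j,i}=(u_j-i,2^{-j})\quad(0\le i\le j),\\
p_j=(u_j-j-1,2^{-j}),\qquad q_j=(j+1,0),\qquad r_j=(j+1,\rho_{2j+1}^{-1}).
\end{gathered}$$

The points $p_j,q_j,r_j$ are isolated in this list and tend to infinity. Centre at them pairwise disjoint closed discs of radius less than $\frac12$ that contain no other listed point. These discs form a locally finite family. Using bump functions, we can therefore choose a smooth $f$ that equals $u$ outside the discs and has any prescribed values and gradients at the centres. With $k=2j+1$, prescribe them by

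$$\begin{aligned}
f(p_j)&=u_j-j-1,&\nabla G_k(p_j)&=p_j-q_j,\\
G_k(q_j)&=G_k(p_j)-\|p_j-q_j\|^2,&\nabla G_k(q_j)&=q_j-r_j,\\
G_k(r_j)&=G_k(q_j)-1,&\nabla G_{k+1}(r_j)&=r_j-o_{j+1}.
\end{aligned}$$

Start at $x^0=o_0$. We claim that the algorithm follows the paths

$$k=2j:\quad r_{j-1}\to o_j\to a_j,\qquad\qquad k=2j+1:\quad a_j\to b_{j,0}\to\dots\to b_{j,j}\to p_j\to q_j\to r_j,$$

with the first arrow omitted for $k=0$. By construction, each arrow is a gradient step with $\alpha=1$. We check that each gives the required decrease.

- The step $o_j\to a_j$ has length $\delta_{2j}$. By (4.1), it lowers $G_{2j}$ by at least $\frac34\delta_{2j}^2$.
- The step $a_j\to b_{j,0}$ has length $s_j<1$. It lowers $f$ by $s_j$ and does not increase $w$, so it does not increase $\Pi_{2j+1}$.
- Each step from $b_{j,0}$ to $p_j$ has length $1$ and lowers $G_{2j+1}$ by $1$. The steps $p_j\to q_j\to r_j$ give the required decrease by the prescribed values.
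- For $r_j\to o_{j+1}$, let $k=2j+1$ and $N=j+1$. We have $G_k(p_j)\ge-2N$ and $\|p_j-q_j\|^2\le10N^2$, so $G_k(r_j)\ge-13N^2$. Moreover,
$$G_{k+1}(r_j)-G_k(r_j)=\Pi_{k+1}(N)-\Pi_k(N)\ge4\lambda_kN-2\lambda_kN\ge6400\cdot4^j\ge6400N^2 .$$
Since $G_{k+1}(o_{j+1})\le8$ and $\|r_j-o_{j+1}\|^2\le2N^2$, the decrease suffices.

In each path, the last step has length at most $\rho_k^{-1}$ and all other steps have length greater than $0.49$. So (3.1) holds exactly at the last step. Since $V(a_j)<0<V(r_j)$, the penalty is raised exactly for odd $k$, as intended. Step 3 never stops the run, because $x^{k+1}\ne x^k$ and, by (4.1), the first component of $\nabla G_{2j}(a_j)$ is at least $\delta_{2j}/2$. The claim follows by induction.

Thus $x^{2j+1}=a_j\to(0,0)$. At this point $V=-1$ and $\nabla f=(1,0)^T\neq0$, so the accumulation point is not stationary.
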